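# Approximation, Gelfand and sampling numbers for weighted mixed Wiener classes in $L_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1\le p<2$ and $\alpha>1-\frac1p$. In $L_2$, non-linear methods beat linear ones on the weighted mixed Wiener class $\mathcal A_p^\alpha(\mathbb T^d)$ by $\lambda=\frac1p-\frac12$ in the main rate. In $L_q$ with $1\le q\le p$, the recently discovered non-rigidity of the trigonometric system removes nearly all of this difference when $\alpha$ is large. We prove that linear methods nevertheless never reach the optimal order. The approximation numbers exceed the Gelfand numbers by a factor of order at least $\log(n)^{\gamma\lambda}$, with $\gamma=2$ for $d=1$ and any $\gamma<d+1$ for $d\ge2$.

The main step is a lower bound for every uniformly bounded orthonormal system of $N$ functions. For fixed $\theta<\frac12$, large $N$ and $1\le q<2$, its Kolmogorov width of dimension $\theta N$ in $L_q$ is at least $c(\log(N)^2/N)^{1/q-1/2}$. The threshold $\frac12$ is sharp. We do not know whether the power of the logarithm is. We also show that for $p,q>2$ and $\alpha>1-\frac1p$ the Gelfand numbers are polynomially smaller than the non-linear sampling numbers.

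**Outline**

1. Introduction
2. Lower bounds for approximation numbers
3. Upper bounds for approximation numbers
4. Sampling numbers

## 1. Introduction

### Weighted mixed Wiener spaces

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e_{\mathbf k}(\mathbf x)=\exp(2\pi \mathrm i\,\mathbf k\mathbf x)$. Throughout, $1\le p,q\le\infty$ and $\alpha>1-\frac1p$. The space $\mathcal A_p^\alpha=\mathcal A_p^\alpha(\mathbb T^d)\subset C(\mathbb T^d)$ has the norm

$$\|f\|_{\mathcal A_p^\alpha}=\big\|(\omega_{\mathbf k}^\alpha\hat f(\mathbf k))_{\mathbf k\in\mathbb Z^d}\big\|_{\ell_p},\qquad \omega_{\mathbf k}=\prod_{i=1}^d(1+|k_i|).$$

Scalars are complex and logarithms are natural. Constants in $\lesssim$ may depend on all fixed parameters, but not on $n$, $N$ or the layer index $j$.

### s-numbers

For an operator $T:X\to Y$ we use the following quantities.

- The approximation number $a_n(T)$ is the infimum of $\|T-A\|$ over operators $A$ of rank at most $n$.
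- The Gelfand number $c_n(T)$ is the infimum of $\|T|_M\|$ over closed subspaces $M$ of codimension at most $n$.
- The Kolmogorov number $d_n(T)$ is the infimum of $\sup_{\|f\|_X\le1}\operatorname{dist}(Tf,V)$ over subspaces $V\subset Y$ of dimension at most $n$.

For the embedding $\mathcal A_p^\alpha\to L_q$ we write $a_n(\mathcal A_p^\alpha)_q$, and so on. The sampling numbers are

$$\varrho_n(\mathcal A_p^\alpha)_q=\inf_{\mathbf t_1,\dots,\mathbf t_n}\ \inf_{R:\mathbb C^n\to L_q}\ \sup_{\|f\|_{\mathcal A_p^\alpha}\le1}\|f-R(f(\mathbf t_1),\dots,f(\mathbf t_n))\|_q .$$

Allowing only linear $R$ gives $\varrho_n^{\rm lin}$. The *main rate* of a sequence $s_n$ is the supremum of all $t$ with $s_n\lesssim n^{-t}$.

### Motivation

Moeller [1] compared linear and non-linear recovery on these classes in $L_2$. The non-linear side is now understood up to logarithms in the following ranges.

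**Proposition 1** ([1, Theorem 2], [2, Theorem 6.1], [3, Corollary 6.2]). *For $1\le p,q\le2$ and $\lambda=\frac1p-\frac12$,*

$$c_n(\mathcal A_p^\alpha)_q\asymp n^{-(\alpha+\lambda)}\log(n)^{(d-1)\alpha}.\tag{1}$$

*For $1\le p\le\infty$ and $2\le q\le\infty$, the main rate of $\varrho_n(\mathcal A_p^\alpha)_q$ is at least $\alpha-1+\frac1p+\frac1q$.*

The linear side depends strongly on the target space.

- In $L_2$, linear methods have the order $n^{-\alpha}\log(n)^{(d-1)\alpha}$ for $p\le2$, see Nguyen, Nguyen and Sickel [4]. This gives the difference of $\frac12$ for $p=1$ with which [1] concludes. It rests on the rigidity of orthonormal systems in $L_2$: no space of dimension $N/2$ approximates $N$ orthonormal functions well.
- Rigidity fails for $q<2$. Malykhin [5] showed this for the Walsh system, following work on matrix rigidity [8, 9]. Sinai [6] showed it for the trigonometric system. Malykhin [7, Proposition 4.1] then approximated $N$ consecutive exponentials in dimension $N^{1-\delta}$ with an error of nearly the order $N^{-(1/q-1/2)}$.
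- The order $N^{-(1/q-1/2)}$ is also the lower bound that the Hausdorff–Young inequality gives in dimensions proportional to $N$. For $p=q$ it yields exactly the right-hand side of (1).

So it is natural to ask whether linear methods can attain (1) when $q\le p<2$. We prove that they cannot, for any $d$ and $\alpha$ (Theorem 2).

The reason is that the Hausdorff–Young bound can be improved for every uniformly bounded orthonormal system in dimension $\theta N$, $\theta<\frac12$ (Theorem 3). To our knowledge, no improvement by an unbounded factor was known in proportional dimension, even for the Walsh or the trigonometric system.

### Relations between s-numbers

We have

$$\max\{c_n,d_n\}\le a_n\le\varrho_n^{\rm lin},\qquad c_n\le\varrho_n\le\varrho_n^{\rm lin}.$$

Moreover, $d_n=a_n$ for operators defined on $\ell_1^N$, and $c_n=a_n$ for operators into $L_\infty$, see [15, Chapter 11].

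Sections 3 and 4 show that two of these inequalities lose a power of $n$ on the Wiener scale. These are $a_n\le\varrho_n^{\rm lin}$ for $p,q<2$, and $c_n\le\varrho_n$ for $p,q>2$. In these ranges the Kolmogorov and Gelfand numbers, which supply the lower bounds in [1], do not give the correct main rates for linear and non-linear sampling, respectively.

We abbreviate

$$\kappa=\min\Big\{\Big|\frac1p-\frac12\Big|,\Big|\frac1q-\frac12\Big|\Big\},\qquad \rho=\alpha-\Big(1-\frac1p-\frac1q\Big)_+ .$$

## 2. Lower bounds for approximation numbers

**Theorem 2.** *Let $\alpha>1-\frac1p$. Let $\gamma=2$ if $d=1$, and $2\le\gamma<d+1$ if $d\ge2$.*

*(i) For $1\le p,q<2$,*

$$a_n(\mathcal A_p^\alpha)_q\gtrsim n^{-(\alpha+\kappa)}\log(n)^{(d-1)\alpha+\gamma\kappa}.\tag{2}$$

*If $p\le q$, the same bound holds for $d_n(\mathcal A_p^\alpha)_q$.*

*(ii) For $2<p\le\infty$,*

$$c_n(\mathcal A_p^\alpha)_\infty\gtrsim n^{-(\alpha-\frac12)}\log(n)^{(d-1)\alpha+\gamma(\frac12-\frac1p)}.\tag{3}$$

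For $q\le p<2$ we have $\kappa=\lambda$, so (2) exceeds (1) by $\log(n)^{\gamma\lambda}$. The underlying finite-dimensional result needs no group structure.

**Theorem 3.** *Let $0<\theta<\frac12$ and $B\ge1$. There are $c>0$ and $N_0$, depending only on $\theta$ and $B$, with the following property. Let $\varphi_1,\dots,\varphi_N$ be orthonormal on a probability space $(\Omega,\mu)$, with $|\varphi_k|\le B$ and $N\ge N_0$. Put $T\mathbf y=\sum_k y_k\varphi_k$. Then for $n\le\theta N$,*

$$\begin{aligned}
d_n(T:\ell_1^N\to L_q)&\ge c\,\big(\log(N)^2/N\big)^{\frac1q-\frac12},&&1\le q<2,\\
a_n(T:\ell_p^N\to L_1)&\ge c\,\big(\log(N)^2/N\big)^{\frac1p-\frac12},&&1\le p<2,\\
c_n(T:\ell_p^N\to L_\infty)&\ge c\,\sqrt N\,\log(N)^{1-\frac2p},&&2<p\le\infty .
\end{aligned}\tag{4}$$

*All three bounds fail for $\theta=\frac12$. For the Walsh system with $N=2^m$ and $n=N/2$, the left-hand sides are at most $N^{\frac12-\frac1q}$, $N^{\frac12-\frac1p}$ and $\sqrt N$, respectively.*

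For example, the last line with $p=\infty$ says that every subspace of $\mathbb C^N$ of dimension at least $0.51N$ contains a vector with $|y_k|\le1$ and $\|\sum y_k\varphi_k\|_\infty\gtrsim\sqrt N\log N$.

**Idea of proof.** Suppose that $T$ agrees with an operator $S$ on a subspace of dimension $(1-\theta)N$. Comparing the graphs of the two operators shows that $T$ correlates with $S(I+S^*S)^{-1}$. The latter is an average of wave operators generated by $S$. If $S$ has normalised row and column sums at most $a$, a wave needs time of order $\log(N)/a$ to spread enough to correlate with a bounded function. This forces $a\gtrsim\log N$.

Bounding a propagator by its exponential series goes back to Lieb and Robinson [12]. Estimating functions of an operator through wave operators is the method of [13]. Spectral lower bounds for rigidity with bounded entries appear in [10, 11], and a logarithm of similar origin appears in Ailon's bound for well-conditioned Fourier circuits [14]. No result of these papers is used below.

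### Kernels

Let $\mathbf u_1,\dots,\mathbf u_N$ be the unit vectors. We identify an operator $E:\mathbb C^N\to L_1(\mu)$ with its kernel $E(x,k)=(E\mathbf u_k)(x)$. Its Hilbert–Schmidt norm is given by $\|E\|_{\rm HS}^2=\sum_k\|E\mathbf u_k\|_2^2$.

**Definition 4.** *For $h\ge1$ and $\mathbf y\in\mathbb C^N$ put*

$$\|\mathbf y\|_{(h)}=\inf_{\mathbf y=\mathbf y'+\mathbf y''}\big(h^{-1}\|\mathbf y'\|_1+\|\mathbf y''\|_2\big),\qquad \Phi_h(E)=\frac1{\sqrt N}\int_\Omega\|E(x,\cdot)\|_{(h)}\,d\mu(x).$$

*An operator $S:\mathbb C^N\to L_2(\mu)$ is called $a$-thin if*

$$\max_k\int_\Omega|S(x,k)|\,d\mu(x)\le\frac a{\sqrt N},\qquad \sup_x\sum_k|S(x,k)|\le a\sqrt N .$$

The duality between sums and intersections of normed spaces gives

$$\|\mathbf y\|_{(h)}=\sup\Big\{\sum_k|y_kz_k|:\ \|\mathbf z\|_2\le1,\ \|\mathbf z\|_\infty\le h^{-1}\Big\}.\tag{5}$$

The functional $\Phi_h$ satisfies the triangle inequality, and $\Phi_h(E)\le N^{-1/2}\|E\|_{\rm HS}$. It bounds all three operator norms in Theorem 3 from below.

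**Lemma 5.** *For $1\le r\le2$ and $\frac1r+\frac1{r'}=1$,*

$$\begin{aligned}
\|E:\ell_1^N\to L_r\|&\ge (h^2/N)^{\frac1r-\frac12}\,\Phi_h(E),\\
\|E:\ell_r^N\to L_1\|&\ge 6^{-1/2}(h^2/N)^{\frac1r-\frac12}\,\Phi_h(E),\\
\|E:\ell_{r'}^N\to L_\infty\|&\ge \sqrt N\,h^{\frac2r-1}\,\Phi_h(E).
\end{aligned}$$

*Proof.* Every $\mathbf z$ in (5) satisfies $\|\mathbf z\|_{r'}\le h^{1-2/r}$. Hence

$$\int_\Omega\|E(x,\cdot)\|_r\,d\mu\ge\sqrt N\,h^{\frac2r-1}\Phi_h(E).$$

The third norm equals $\operatorname{ess\,sup}_x\|E(x,\cdot)\|_r$, which gives the third bound. The first follows from Jensen's inequality and

$$\max_k\|E\mathbf u_k\|_r^r\ge\frac1N\int_\Omega\|E(x,\cdot)\|_r^r\,d\mu .$$

For the second bound put $\xi_k=\sigma_k\eta_k$. Here $\sigma_k$ are uniform random signs, $\eta_k\in\{0,1\}$ have mean $h^{-2}$, and all are independent. Let $\mathbf z$ be as in (5). The Khintchine and Cauchy–Schwarz inequalities give, with $0/0=0$,

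$$\sqrt3\;\mathbb E\Big|\sum_k\xi_ky_k\Big|\ge\mathbb E\Big(\sum_k\eta_k|y_k|^2\Big)^{1/2}\ge\sum_k\mathbb E\frac{\eta_k|y_kz_k|}{(\sum_l\eta_l|z_l|^2)^{1/2}} .$$

Conditionally on $\eta_k=1$, the sum in the denominator has mean at most $2h^{-2}$. By Jensen's inequality, the $k$-th term is therefore at least $|y_kz_k|/(\sqrt2h)$. Take the supremum over $\mathbf z$, put $\mathbf y=E(x,\cdot)$ and integrate. This gives

$$\mathbb E\|E\xi\|_1\ge 6^{-1/2}(N/h^2)^{1/2}\,\Phi_h(E).$$

Since $\mathbb E\|\xi\|_r\le(N/h^2)^{1/r}$, the second bound follows. ∎

### Comparison of two graphs

For the hyperbolic cross we need a weaker hypothesis than uniform boundedness. In the next three lemmas, $T\mathbf u_k=\varphi_k$ is an orthonormal system with

$$|\varphi_k(x)|\le N^{1/4},\qquad \sum_k|\varphi_k(x)|^2\le B^2N\qquad(x\in\Omega),\tag{6}$$

where $B\ge1$.

**Lemma 6.** *Let $T=A+S+W$ as operators into $L_2(\mu)$. Suppose that $\operatorname{rank}A\le n\le N$ and that $S$ is $a$-thin with $a\ge\frac12$. Then*

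$$\frac12-\frac nN\le\frac{\|W\|_{\rm HS}^2}{2N}+2N^{-1/(8a)}.\tag{7}$$

*Proof.* Let $P$ be the orthogonal projection of $\ell_2^N\oplus L_2(\mu)$ onto the graph $\{(\mathbf y,S\mathbf y):\mathbf y\in\mathbb C^N\}$. It has rank $N$. The map $Z\mathbf y=2^{-1/2}(\mathbf y,T\mathbf y)$ is an isometry. We estimate $\|PZ\|_{\rm HS}^2$ in two bases.

For a unit vector $\mathbf y\in\ker A$, the distance from $Z\mathbf y$ to the graph is at most $2^{-1/2}\|W\mathbf y\|_2$. Thus $\|PZ\mathbf y\|^2\ge1-\frac12\|W\mathbf y\|_2^2$. Summing over $N-n$ orthonormal vectors of $\ker A$ gives

$$\|PZ\|_{\rm HS}^2\ge N-n-\tfrac12\|W\|_{\rm HS}^2 .$$

In the standard basis,

$$\|PZ\mathbf u_k\|^2=\tfrac12\|P(\mathbf u_k,0)\|^2+\tfrac12\|P(0,\varphi_k)\|^2+\operatorname{Re}\big\langle P(\mathbf u_k,0),(0,\varphi_k)\big\rangle .$$

The $2N$ vectors $(\mathbf u_k,0)$ and $(0,\varphi_k)$ are orthonormal. Hence the first two terms sum over $k$ to at most $\frac12\operatorname{tr}P=N/2$.

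Minimising $\|\mathbf u_k-\mathbf y\|_2^2+\|S\mathbf y\|_2^2$ shows that $P(\mathbf u_k,0)=(\mathbf y,S\mathbf y)$ with $\mathbf y=(I+S^*S)^{-1}\mathbf u_k$. Therefore

$$\frac N2-n-\frac12\|W\|_{\rm HS}^2\le\sum_k\big|\big\langle S(I+S^*S)^{-1}\mathbf u_k,\varphi_k\big\rangle\big| .\tag{8}$$

For $t\ge0$ define

$$S_t=\sum_{\nu=0}^\infty\frac{(-1)^\nu t^{2\nu+1}}{(2\nu+1)!}\,S(S^*S)^\nu .$$

In a singular value decomposition of $S$, this replaces each singular value $s$ by $\sin(ts)$. Since $\int_0^\infty e^{-t}\sin(ts)\,dt=s/(1+s^2)$, we have

$$\|S_t:\ell_2^N\to L_2\|\le1,\qquad S(I+S^*S)^{-1}=\int_0^\infty e^{-t}S_t\,dt .\tag{9}$$

Thinness gives $\|S:\ell_1^N\to L_1\|\le a/\sqrt N$ and

$$\|S^*S:\ell_1^N\to\ell_1^N\|\le\max_k\int_\Omega|S(x,k)|\sum_l|S(x,l)|\,d\mu\le a^2 .$$

Estimating the series term by term, we get $\|S_t\mathbf u_k\|_1\le N^{-1/2}\sinh(at)$. By (6) and (9),

$$|\langle S_t\mathbf u_k,\varphi_k\rangle|\le\min\{1,N^{-1/4}e^{at}\}\le N^{-1/(8a)}e^{t/2}.$$

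The last step uses $\min\{1,y\}\le y^{1/(2a)}$. After integration against $e^{-t}$, each term on the right of (8) is at most $2N^{-1/(8a)}$. ∎

### Decomposition of the error

**Lemma 7.** *Let $A:\mathbb C^N\to L_1(\mu)$, $0<\varepsilon\le1$ and $\Phi_h(T-A)<\varepsilon^2$. Then $T=A'+S+W$ with bounded kernels, where*

$$\operatorname{rank}A'\le\operatorname{rank}A,\qquad S\text{ is }\varepsilon h\text{-thin},\qquad \|W\|_{\rm HS}^2\le3B^2\varepsilon N .$$

*Proof.* Write $T-A=E'+E''$ in such a way that

$$g(x)=N^{-1/2}\big(h^{-1}\|E'(x,\cdot)\|_1+\|E''(x,\cdot)\|_2\big)$$

has integral less than $\varepsilon^2$. The choice can be made measurable by taking for $E'(x,\cdot)$ the first nearly optimal vector in a countable dense subset of $\mathbb C^N$. Put

$$\Omega_0=\{x:g(x)\le\varepsilon\},\qquad K=\{k:\|E'\mathbf u_k\|_1\le\varepsilon h/\sqrt N\}.$$

We have $\sum_k\|E'\mathbf u_k\|_1\le\varepsilon^2h\sqrt N$. By Markov's inequality, $\mu(\Omega\setminus\Omega_0)\le\varepsilon$, and at most $\varepsilon N$ indices lie outside $K$.

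Let $\chi$ be the indicator of $\Omega_0\times K$, and define the kernels

$$A'=\chi A,\qquad S=\chi E',\qquad W=\chi E''+(1-\chi)T .$$

Their sum is $T$. Restriction to a product set does not increase the rank, and $S$ is $\varepsilon h$-thin by construction. The two parts of $W$ have disjoint supports, so

$$\|W\|_{\rm HS}^2\le\varepsilon^2N+\varepsilon B^2N+\varepsilon N\le 3B^2\varepsilon N .$$

The kernels $T,S,W$ are bounded, and hence so is $A'$. ∎

**Lemma 8.** *For $0<\theta<\frac12$ and $B\ge1$ there are $c\in(0,1]$ and $N_0$ such that (6), $N\ge N_0$ and $\operatorname{rank}A\le\theta N$ imply*

$$\Phi_{\log N}(T-A)\ge c .$$

*Proof.* Fix $\varepsilon\in(0,1]$ with

$$\tfrac32B^2\varepsilon+2e^{-1/(8\varepsilon)}<\tfrac12-\theta,$$

and let $N$ be so large that $\varepsilon\log N\ge1$. Suppose that $\Phi_{\log N}(T-A)<\varepsilon^2$. Then Lemma 7 gives a decomposition to which Lemma 6 applies with $a=\varepsilon\log N$. Inequality (7) contradicts the choice of $\varepsilon$. So $c=\varepsilon^2$ works. ∎

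*Proof of Theorem 3.* Condition (6) holds once $N\ge B^4$. Lemmas 8 and 5 give the three bounds in (4) for the approximation numbers. In the first and third lines these equal the Kolmogorov and Gelfand numbers, respectively.

For the last assertion we use a well-known property of the normalised Sylvester–Hadamard matrix $H$ of order $N=2^m$, $m\ge1$. It is symmetric and orthogonal with trace zero, so $H-I$ has rank $N/2$. On $N$ points with the uniform probability measure, the Walsh system corresponds to $T=\sqrt NH$. For $A=\sqrt N(H-I)$ we get $T-A=\sqrt NI$. Its norm from $\ell_p^N$ to $L_q$ is $N^{1/2-1/\max\{p,q\}}$. ∎

### Hyperbolic cross

Theorem 3 already gives Theorem 2 with $\gamma=2$ in every dimension. For $d\ge2$ we gain more by discretising each dyadic block separately.

For $\mathbf s\in\mathbb N_0^d$ let

$$Q_{\mathbf s}=\mathbb Z^d\cap\prod_{i=1}^d[2^{s_i},2^{s_i+1}),\qquad \Gamma_{\mathbf s}=\prod_{i=1}^d(2^{-s_i}\mathbb Z/\mathbb Z),\qquad f_{\mathbf s}=\sum_{\mathbf k\in Q_{\mathbf s}}\hat f(\mathbf k)e_{\mathbf k}.$$

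The layer $\square_j=\bigcup_{|\mathbf s|_1=j}Q_{\mathbf s}$ consists of $J=\binom{j+d-1}{d-1}\asymp j^{d-1}$ blocks and has $N=2^jJ$ points.

**Proposition 9** (see [16, Sections 2.4 and 3.4] and [17, Chapter X]). *For $1<v<r<\infty$ and $f\in L_v(\mathbb T^d)$,*

$$\Big(\sum_{|\mathbf s|_1=j}\|f_{\mathbf s}\|_r^v\Big)^{1/v}\lesssim2^{j(\frac1v-\frac1r)}\|f\|_v,\qquad 2^{-|\mathbf s|_1}\sum_{\mathbf x\in\Gamma_{\mathbf s}}|f_{\mathbf s}(\mathbf x)|^r\lesssim\|f_{\mathbf s}\|_r^r .$$

*For $r=2$ the second relation is an equality.*

The first relation is Temlyakov's inequality, also known as the mixed Jawerth embedding, combined with the Riesz projection onto positive frequencies. The second is the Marcinkiewicz inequality.

**Lemma 10.** *Let $T\mathbf y=\sum_{\mathbf k\in\square_j}y_{\mathbf k}e_{\mathbf k}$ and $h=\log(N)^{\gamma/2}$, with $\gamma$ as in Theorem 2. For large $j$, every $A:\mathbb C^N\to L_1(\mathbb T^d)$ of rank at most $N/4$ satisfies $\Phi_h(T-A)\gtrsim1$.*

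*Proof.* For $d=1$ this is Lemma 8. Let $d\ge2$, and let $c$ be the constant of Lemma 8 for $\theta=\frac14$ and $B=1$. Since $\gamma<d+1$, we can fix $1<v<r<2$ so close to $1$ that

$$\frac\gamma2<(d-1)\Big(\frac1v-\frac12\Big)+\frac2r-1 .\tag{10}$$

Put $\varepsilon=c^2/12$ and suppose that $\Phi_h(T-A)<\varepsilon^2$. Lemma 7 gives $T=A'+S+W$, where $S$ is $h$-thin and $\|W\|_{\rm HS}\le\frac c2\sqrt N$. The columns of $S$ have $L_1$-norm at most $hN^{-1/2}$ and $L_\infty$-norm at most $hN^{1/2}$. Hence

$$\|S\mathbf u_{\mathbf k}\|_v\le hN^{\frac12-\frac1v}.\tag{11}$$

Let $\Omega'$ be the set of the $N$ pairs $(\mathbf s,\mathbf x)$ with $|\mathbf s|_1=j$ and $\mathbf x\in\Gamma_{\mathbf s}$, equipped with the uniform probability measure. Define

$$Uf(\mathbf s,\mathbf x)=\sqrt J\,f_{\mathbf s}(\mathbf x).$$

Then $U:L_2(\mathbb T^d)\to L_2(\Omega')$ is a contraction, and it is isometric on the range of $T$. The orthonormal functions $Ue_{\mathbf k}$, $\mathbf k\in\square_j$, are bounded by $\sqrt J$ and satisfy $\sum_{\mathbf k}|Ue_{\mathbf k}|^2=N$. For large $j$ they therefore satisfy (6) with $B=1$. Lemma 8 yields

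$$c\le\Phi_{\log N}(UT-UA')\le\Phi_{\log N}(US)+\frac c2 .\tag{12}$$

By Proposition 9 and $v<r$,

$$\|Uf\|_{L_r(\Omega')}\lesssim J^{\frac12-\frac1r}\Big(\sum_{|\mathbf s|_1=j}\|f_{\mathbf s}\|_r^r\Big)^{1/r}\lesssim J^{\frac12-\frac1r}\,2^{j(\frac1v-\frac1r)}\|f\|_v .$$

With (11) and $2^j=N/J$ this gives

$$\|US:\ell_1^N\to L_r(\Omega')\|\lesssim h\,J^{\frac12-\frac1v}N^{\frac12-\frac1r}.$$

The first inequality of Lemma 5, used with the parameter $\log N$, now shows that

$$\Phi_{\log N}(US)\lesssim h\,J^{\frac12-\frac1v}\log(N)^{1-\frac2r}.$$

By (10) the right-hand side tends to zero as $j\to\infty$, and the implied constant does not depend on $A$. This contradicts (12). ∎

*Proof of Theorem 2.* For large $n$ take the least $j$ with $N\ge4n$. Then $N\asymp n$ and $2^j\asymp n\log(n)^{-(d-1)}$. On $\square_j$ we have $\omega_{\mathbf k}\le2^{j+d}$. So for $s_n\in\{a_n,c_n,d_n\}$,

$$s_n(\mathcal A_p^\alpha)_q\gtrsim n^{-\alpha}\log(n)^{(d-1)\alpha}\,s_n(T:\ell_p^N\to L_q).$$

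We bound the last factor by Lemmas 10 and 5, with $h^2\asymp\log(n)^\gamma$.

- If $p\le q<2$, then $d_n(T:\ell_p^N\to L_q)\ge a_n(T:\ell_1^N\to L_q)\gtrsim(h^2/N)^\kappa$.
- If $q\le p<2$, then $a_n(T:\ell_p^N\to L_q)\ge a_n(T:\ell_p^N\to L_1)\gtrsim(h^2/N)^\kappa$.
- If $p>2$, then $c_n(T:\ell_p^N\to L_\infty)=a_n(T:\ell_p^N\to L_\infty)\gtrsim\sqrt N\,h^{1-2/p}$.

Together with $a_n\ge d_n$, these give (2) and (3). ∎

## 3. Upper bounds for approximation numbers

The next theorem shows that the logarithmic gains in (2) and (3) cannot be replaced by a power of $n$ that is independent of $\alpha$.

**Theorem 11.** *For every $0<\varepsilon<\frac12$ there is $\delta=\delta(\varepsilon)>0$ with the following property. Let $p,q\in[1,2)$ or $p,q\in(2,\infty]$, let $\alpha>1-\frac1p$, and suppose $\varepsilon<\kappa$. Then for every $d$,*

$$a_n(\mathcal A_p^\alpha)_q\lesssim n^{-\rho-\min\{\kappa-\varepsilon,\ \delta\rho\}}.\tag{13}$$

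This theorem applies the non-rigidity phenomenon of [5, 6, 7]. The case $r=1$ of the following lemma is essentially Malykhin's result [7, Proposition 4.1], and we claim no priority for it. We give a proof because we need all $r$ and boxes in $\mathbb Z^d$. The idea of interpolating on the bulk of a distribution and paying for its tails in rank is due to Alman and Williams [8].

### A single block

**Lemma 12.** *For $0<\varepsilon\le\frac12$ there is $\delta\in(0,1)$, depending only on $\varepsilon$, such that the following holds. Let $Q\subset\mathbb Z^d$ be a product of intervals with $M$ points, and put $T_Q\mathbf y=\sum_{\mathbf k\in Q}y_{\mathbf k}e_{\mathbf k}$. Then there is an operator $A$ with*

$$\operatorname{rank}A\le CM^{1-\delta},\qquad \|T_Q-A:\ell_r^M\to L_r\|\le CM^{\frac12-\frac1r+\varepsilon}\quad(1\le r\le\infty),$$

*where $C=C(\varepsilon,d)$.*

*Proof.* Fix an integer $b\ge2$ with $20\Lambda\le b^{\varepsilon/2}$, where $\Lambda=3+\log b$. After translating $Q$ and enlarging it by a factor of at most $b^d$, we may assume that $Q=\prod_i\{0,\dots,b^{m_i}-1\}$. Then $M=b^m$ with $m=\sum_i m_i$, and we may assume $m\ge1$.

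*Step 1: reduction to a Kronecker power.* For $0\le k,l<b$ put

$$F_{lk}=b^{-1/2}e^{2\pi\mathrm i lk/b},\qquad g_l(y)=b^{-1/2}D(y-l/b),\qquad D(y)=\sum_{k=0}^{b-1}e^{2\pi\mathrm i ky}.$$

Then $e^{2\pi\mathrm i ky}=\sum_lF_{lk}g_l(y)$. Expanding each frequency in base $b$ gives $T_Q=GF^{\otimes m}$, where $G$ has the columns

$$G_{\mathbf l}(\mathbf x)=\prod_{i=1}^d\prod_{t=0}^{m_i-1}g_{l_{i,t}}(b^tx_i).$$

The bound $|D(y)|\le\min\{b,(2\operatorname{dist}(y,\mathbb Z))^{-1}\}$ gives $\sum_l|D(y-l/b)|\le b\Lambda$. Hence $\sum_{\mathbf l}|G_{\mathbf l}|\le\Lambda^mM^{1/2}$. For a periodic function $\psi\ge0$ it also gives

$$\int_0^1|g_l(x)|\psi(bx)\,dx=\int_0^1\psi(y)\,\frac1b\sum_{u=0}^{b-1}\Big|g_l\Big(\frac{y+u}b\Big)\Big|\,dy\le\frac\Lambda{\sqrt b}\int_0^1\psi(y)\,dy .$$

Iterating, we get $\|G_{\mathbf l}\|_1\le\Lambda^mM^{-1/2}$. By the Riesz–Thorin theorem,

$$\|G:\ell_r^M\to L_r\|\le\Lambda^mM^{\frac12-\frac1r}.\tag{14}$$

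*Step 2: interpolation.* The matrix $F$ is unitary and $F^4=I$. So $F=\sum_{u=0}^3\mathrm i^uP_u$ with orthogonal spectral projections $P_u$. Put $V(z)=\sum_uz^uP_u$ and write

$$V(z)^{\otimes m}=\sum_{t=0}^{3m}z^t\Pi_t .$$

Then $\operatorname{rank}(\Pi_t)/M$ is the probability that a sum of $m$ independent variables equals $t$, where each takes the value $u\in\{0,1,2,3\}$ with probability $\operatorname{rank}(P_u)/b$.

Let $w=\lceil\varepsilon m\rceil$. By Hoeffding's inequality there is an integer $t_0$ with

$$\sum_{t\notin[t_0,t_0+w]}\operatorname{rank}\Pi_t\le2Me^{-\varepsilon^2m/18}=2M^{1-\delta},\qquad\delta=\frac{\varepsilon^2}{18\log b}.$$

Take the nodes $z_\nu=\exp(\mathrm i\nu/(w\sqrt b))$ for $0\le\nu\le w$, with Lagrange polynomials $\mathcal L_\nu$. Put $\beta_\nu=\mathcal L_\nu(\mathrm i)(\mathrm i/z_\nu)^{t_0}$. Then $\sum_\nu\beta_\nu z_\nu^t=\mathrm i^t$ for $t_0\le t\le t_0+w$. Consequently,

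$$E=\sum_\nu\beta_\nu V(z_\nu)^{\otimes m}\quad\text{satisfies}\quad\operatorname{rank}(F^{\otimes m}-E)\le2M^{1-\delta}.$$

Since $|z_\nu-z_{\nu'}|\ge|\nu-\nu'|/(2w\sqrt b)$, we have

$$\sum_\nu|\beta_\nu|\le\sum_\nu\frac{(4w\sqrt b)^w}{\nu!\,(w-\nu)!}=\frac{(8w\sqrt b)^w}{w!}\le(22\sqrt b)^w .$$

The matrix $V(z_\nu)-I$ has norm at most $3/\sqrt b$ on $\ell_2^b$. Hence $V(z_\nu)$ has norm at most $4$ on every $\ell_r^b$, and

$$\|E:\ell_r^M\to\ell_r^M\|\le4^m(22\sqrt b)^{\varepsilon m+1}\le22\sqrt b\;20^mM^{\varepsilon/2}.$$

Put $A=G(F^{\otimes m}-E)$. Then $T_Q-A=GE$, and the claim follows from (14) and the choice of $b$. ∎

### Decomposition of the embedding

*Proof of Theorem 11.* Put $r=\max\{p,q\}$. In both ranges of $p,q$ we have $\rho>0$ and $\rho+\kappa=\alpha+\frac1r-\frac12$.

Partition $\mathbb Z$ into $\{0\}$ and the intervals $\pm[2^s,2^{s+1})$, and partition $\mathbb Z^d$ into their products. There are $O((j+1)^{d-1})$ boxes $Q$ with $2^j$ points. If $\|f\|_{\mathcal A_p^\alpha}\le1$, the coefficients of $f$ on such a box have $\ell_p$-norm at most $2^{-j\alpha}$. The corresponding part of $f$ has $L_q$-norm at most $2^{-j\rho}$. This follows from Parseval's identity if $p,q<2$, and from the Hausdorff–Young and Hölder inequalities if $p,q>2$.

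Take $\delta$ from Lemma 12 for $\varepsilon/2$. Let $j_1\in\mathbb N$ and $j_0=(1-\delta)j_1$. We treat the boxes as follows.

- Boxes with $j\le j_0$ are reproduced exactly.
- On boxes with $j_0<j\le j_1$ we use the operator of Lemma 12. Since $p,q\le r$, each contributes an error $\lesssim2^{-j(\rho+\kappa-\varepsilon/2)}$.
- Boxes with $j>j_1$ are dropped.

The resulting operator has rank $\lesssim j_1^{d-1}2^{j_0}$ and error

$$\lesssim j_1^{d-1}\Big(2^{-j_0(\rho+\kappa-\varepsilon/2)}+2^{-j_0\rho/(1-\delta)}\Big).$$

Choose $j_1$ maximal such that the bound on the rank is at most $n$. Both exponents above are strictly larger than the exponent in (13), so the logarithmic factors are absorbed. ∎

**Remark 13.** The dependence on the smoothness in (13) cannot be omitted. A variant of the usual trace argument, for which we claim no novelty, gives $a_n(\mathcal A_1^\alpha)_1\gtrsim n^{-2\alpha}$.

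To see this, let $T$ be given by the first $N=8n^2$ exponentials in one variable. Let $\operatorname{rank}A\le n$ and $\varepsilon=\|T-A:\ell_1^N\to L_1\|$. The row sums of $|T-A|$ are at most $2N\varepsilon$ on a set $\Omega_0$ of measure at least $\frac12$. By Schur's test, $1_{\Omega_0}A$ has norm at most $1+\varepsilon\sqrt{2N}$ from $\ell_2^N$ to $L_2$. Thus

$$N/2\le\operatorname{tr}(T^*1_{\Omega_0}T)\le N\varepsilon+n\big(1+\varepsilon\sqrt{2N}\big).$$

This forces $\varepsilon\ge\frac14$, and the weights $\omega_{\mathbf k}^\alpha$ involved are at most $N^\alpha$.

## 4. Sampling numbers

The improvement in Theorem 11 is not available from function values.

**Theorem 14.** *Let $\alpha>1-\frac1p$. Then*

$$\varrho_n^{\rm lin}(\mathcal A_p^\alpha)_q\gtrsim n^{-\alpha}\quad(1\le p,q<2),\qquad\qquad \varrho_n(\mathcal A_p^\alpha)_q\gtrsim n^{-\rho}\quad(2<p,q\le\infty).$$

Both parts use a standard bump function. Fix $\psi\in C^\infty(\mathbb R)$ with support in $(-1,1)$ and $\psi(0)=1$, and let $\psi_n$ be the periodisation of $\psi(4n\,\cdot)$. For every $m$ we have $|\hat\psi_n(k)|\lesssim n^{-1}(1+|k|/n)^{-m}$. Hence

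$$\|\psi_n\|_{\mathcal A_p^\alpha(\mathbb T)}\lesssim n^{\alpha-1+\frac1p},\qquad\|\psi_n\|_q\asymp n^{-\frac1q}.\tag{15}$$

Given nodes $\mathbf t_1,\dots,\mathbf t_n$, let $Y\subset\mathbb T$ be the set of points at distance at least $1/(4n)$ from all first coordinates $t_{i,1}$. It has measure at least $\frac12$.

### Linear sampling numbers

Let $Af=\sum_if(\mathbf t_i)g_i$ have worst-case error $\varepsilon$. For $k\in\mathbb Z$ put $r_k=(I-A)e_{(k,0,\dots,0)}$. Then $\|r_k\|_1\le\varepsilon(1+|k|)^\alpha$. For almost every $\mathbf x$ with $x_1\in Y$,

$$\sum_k\hat\psi_n(k)e^{-2\pi\mathrm i kx_1}r_k(\mathbf x)=\psi_n(0)-\sum_i\psi_n(t_{i,1}-x_1)g_i(\mathbf x)=1 .$$

Take absolute values and integrate over $Y\times\mathbb T^{d-1}$. By (15) with $p=1$,

$$\frac12\le\varepsilon\sum_k|\hat\psi_n(k)|(1+|k|)^\alpha\lesssim\varepsilon n^\alpha .$$

This proves the first bound.

### Non-linear sampling numbers

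Fix $y\in Y$. The functions $\pm\psi_n(x_1-y)$ vanish at all nodes, so no reconstruction distinguishes them. By (15),

$$\varrho_n(\mathcal A_p^\alpha)_q\gtrsim n^{-(\alpha-1+\frac1p+\frac1q)}.$$

For $p,q>2$ the exponent is $\rho$, which completes the proof of Theorem 14. ∎

By Proposition 1, $\rho$ is the exact main rate of $\varrho_n$ for $p,q>2$. By Theorem 11, the Gelfand numbers have a strictly larger main rate for every $\alpha>1-\frac1p$. For the Korobov class $\mathcal A_\infty^\alpha$ in $L_\infty$, the sampling numbers have main rate $\alpha-1$. The main rate of the Gelfand numbers is at most $\alpha-\frac12$ by (3), and its distance from $\alpha-\frac12$ tends to zero as $\alpha\to\infty$.

Finally, we return to the class $\mathcal A_1^\alpha$, for which [1] found a difference of $\frac12$ in $L_2$. In $L_1$, the main rates of linear and non-linear sampling still differ by at least $\frac12$. With arbitrary linear information, (1), (2) and (13) give

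$$\log(n)^{\gamma/2}\ \lesssim\ \frac{a_n(\mathcal A_1^\alpha)_1}{c_n(\mathcal A_1^\alpha)_1}\ \lesssim\ n^{\varepsilon}.$$

The left inequality holds for all $\alpha>0$, with $\gamma$ as in Theorem 2. The right one holds for every $\varepsilon>0$ once $\alpha\ge\alpha_0(\varepsilon)$. The exact order of this ratio for fixed $\alpha$ remains open.
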